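\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Coded Aggregated MapReduce and the Data-Loss Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many distributed jobs end by summing intermediate values that are scattered, with replication, over $K$ servers. Existing coded schemes for such jobs are built around particular file placements. In this work, we ask how much communication a given placement requires. Let $p$ be the server failure probability at which a job loses some subfile with probability $1/2$, and let $\bar\Lambda$ be the average of $(1-p)/p$ over the jobs. For sums in a finite abelian group, we prove that every zero-error shuffle, even a nonlinear and interactive one, has load $\Omega(\bar\Lambda)$, provided that no job is stored in full by more than half of the servers. Conversely, suppose that the collection of placements is invariant under permutations of the servers and that the intermediate values are long enough. We give a one-round linear scheme with load $O(\min\{r,\log 2N\}\,\bar\Lambda)$, where $r$ bounds the number of replicas of a subfile and $N$ the number of subfiles of a job. Under these assumptions and for fixed $r$, this determines the optimal load within a constant factor, whatever the shapes of the placements. For fixed $r$, symmetry can be replaced by random relabeling of polynomially many jobs, and values of polynomial length cost only a further factor $K^{\epsilon}$.
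\end{abstract}

\section{Introduction}

Cluster frameworks such as MapReduce \cite{DG} process a data set in three phases. The servers \emph{map} the subfiles that they store to intermediate values, \emph{shuffle} these values over the network, and \emph{reduce} them to the outputs. Measurements on production clusters attribute a large share of the running time to the shuffle \cite{Orch}.

There are two standard ways to shrink it. When an output is a sum, as in gradient computation, counting or matrix-vector multiplication, a server can \emph{combine} its values before sending them \cite{DG}. When each subfile is stored on $r$ servers, the coded multicasts of Li, Maddah-Ali, Yu and Avestimehr \cite{CDC} serve $r$ reducers at once.

Compressed Coded Distributed Computing (CCDC) \cite{CCDC} applies both ideas to many simultaneous jobs. On $K$ servers it achieves load $(1-r/K)(r+1)/r$ with $\binom{K}{r+1}$ jobs, and its authors propose lower bounds as a direction for further work. The CAMR scheme of Konstantinidis and Ramamoorthy \cite{CAMR,Resolv} uses resolvable designs to reach the same load with far fewer jobs. Deng and Dong \cite{DD} treat heterogeneous systems. Related work considers a single master that requests linear combinations of the workers' results \cite{YA,WSJC,CGYZ}. For one sum and no stragglers, Ye and Abbe \cite{YA} show that $r$-fold replication shortens each worker's message by a factor $r$.

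CCDC and CAMR choose their own placement, in which a job lives on only $r+1$ servers. A large job has to be spread more widely, and its placement is often set by the storage system. The underlying question is therefore how much combining and coding can save together on a \emph{given} placement, and which feature of the placement decides this.

\subsection{Main contributions of our work}

We show that the deciding feature is durability. Let each server fail independently with probability $p$, and choose $p$ so that a given job loses a subfile with probability $1/2$. We call $\Lambda=(1-p)/p$ the \emph{fragility} of the job, and write $\bar\Lambda$ for its average over the jobs. Loss probabilities of this kind are familiar in storage design \cite{Copy}. No server fails in our model. Nevertheless, the optimal zero-error load $L^*$ for sums in a finite abelian group satisfies
\begin{equation}\label{eq:main}
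\frac{\bar\Lambda}{132}\ \le\ L^*\ \le\ \min\{24r,\ C\log 2N\}\,\bar\Lambda .
\end{equation}
Here subfiles have at most $r$ replicas, jobs have at most $N$ subfiles, and $C$ is an absolute constant.

The lower bound holds for any jobs, none of which is stored in full by more than $K/2$ servers (Theorem~\ref{thm:lower}). The upper bound holds for long intermediate values whenever the collection of placements is invariant under permutations of the servers (Theorem~\ref{thm:upper}). The individual placements are arbitrary and may differ from job to job. For fixed $r$, random relabeling of $O(K^r\log^2K)$ jobs can replace invariance with high probability, and values of polynomial length suffice if a factor $K^\epsilon$ is given up (Theorem~\ref{thm:few}).

In particular, the gain from coding is not limited by the replication factor. Section~\ref{sec:comp} lists four symmetric placements with three replicas and identical storage. Combining followed by coded multicasting has load of order $K$ on each. Their optimal loads are of order $K^{1/3}$, $K^{1/2}$, $K^{2/3}$ and $K$.

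We draw on several earlier ideas. The transpose of a linear aggregation scheme is a storage code in which each message can be read from prescribed sets of nodes, as in locally decodable codes \cite{KT,SJ}. Our converse starts from the random-subset argument that Katz and Trevisan \cite{KT} introduced for those codes. We apply it at all scales at once, in analogy with priority encoding \cite{PET}, and add the acyclic bound of index coding \cite{Index}. Our scheme indexes packets by all labelings of the servers, a device inspired by amortized conditional disclosure of secrets \cite{AARV,AA}. To pass from thresholds to schemes we use the duality between fractional covers and spread measures \cite{Tal,FKNP}.

Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:scheme} and \ref{sec:load} present the scheme and the bounds, and Section~\ref{sec:comp} compares them with earlier methods. Auxiliary lemmas are proved in the Appendix.

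\section{Problem Formulation}\label{sec:form}

A cluster of $K\ge2$ servers, identified with $[K]=\{1,\dots,K\}$, runs $J$ jobs. The data of each job is divided into subfiles. The nonempty set of servers that store a subfile is its \emph{replica set}. As in \cite{CAMR}, each job has one output per server. Logarithms written $\log$ are to base $2$.

Fix a nontrivial finite abelian group $\A$, for example the integers modulo $2^{32}$. Subfile $n$ of job $j$ is mapped to intermediate values $\nu^{(j)}_{1,n},\dots,\nu^{(j)}_{K,n}\in\A^B$, which are known to exactly the servers in its replica set. No relation among the intermediate values is assumed. Server $k$ must obtain
\[
\phi_k^{(j)}=\sum_n\nu^{(j)}_{k,n},\qquad j=1,\dots,J.
\]
Subfiles of a job that have the same replica set are equivalent to a single subfile: their values can be added, and conversely all but one can be set to zero. We therefore index the values by replica sets.

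\begin{definition}
The \emph{placement} $\cH_j$ of job $j$ is the nonempty family of its replica sets. The \emph{workload} is the multiset $\{\cH_1,\dots,\cH_J\}$. It is \emph{symmetric} if every permutation of $[K]$ leaves this multiset unchanged.
\end{definition}

\begin{definition}
A \emph{scheme} is a sequence of broadcasts over the alphabet $\A$, with senders and lengths fixed in advance. Each message is an arbitrary function of its sender's values and of the earlier messages. On every input, each server must recover its outputs from the messages and its own values. The \emph{communication load} is the number of symbols sent, divided by $JKB$. The infimum of the load over all $B$ and all schemes is $L^*$.
\end{definition}

\begin{definition}
Let $W_p\subseteq[K]$ contain each server independently with probability $p$. The \emph{data-loss threshold} $p(\cH)$ is the unique $p\in(0,1)$ for which $W_p$ contains a member of $\cH$ with probability $1/2$. The \emph{fragility} of $\cH$ is
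\[
\Lambda(\cH)=\frac{1-p(\cH)}{p(\cH)}.
\]
We write $p_j=p(\cH_j)$, $\Lambda_j=\Lambda(\cH_j)$ and $\bar\Lambda=\frac1J\sum_j\Lambda_j$.
\end{definition}

\begin{example}\label{ex:run}
Take $K=2q$ servers, named $(i,x)$ with $i\in\{1,2\}$ and $x\in\mathbb{Z}_q$, and $J=q$ jobs. Job $j\in\mathbb{Z}_q$ has the $q$ replica sets $\{(1,x),(2,x+j)\}$. Each reducer misses $q-1$ subfiles of every job, and no two of them share a server, so there is nothing to combine. The loss probability is $1-(1-p^2)^q$, and hence $\Lambda\sim\sqrt{q/\ln2}$.
\end{example}

\section{Description of the Collector Scheme}\label{sec:scheme}

The scheme treats one reducer at a time, so we drop the index $k$ and write $\nu_S^{(j)}$ for the value with replica set $S$.

\begin{definition}
In a \emph{direct scheme of cost $c$}, each server sends one message of at most $cJB/K$ symbols, which is an additive function of its own values. A listener with no other information recovers the $J$ sums $\sum_S\nu^{(j)}_S$ from the $K$ messages.
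\end{definition}

Running a direct scheme once for each reducer gives load at most $c$. \emph{Plain combining} assigns each subfile to one of its servers and lets every server send one sum per job. It has cost $K$.

We need one more definition and three lemmas, whose proofs are in the Appendix.

\begin{definition}
A \emph{fractional cover} of $\cH$ assigns rational weights $w_G\ge0$ to the nonempty sets $G\subseteq[K]$ so that $\sum_{G\subseteq S}w_G\ge1$ for every $S\in\cH$.
\end{definition}

\begin{lemma}\label{lem:second}
If $S,S'$ are independent samples from any one distribution on $\cH$, then $\E\,(1+\Lambda(\cH))^{|S\cap S'|}\ge2$. In particular, $|S|\,\Lambda(\cH)\ge\ln2$ for every $S\in\cH$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Suppose that all members of $\cH$ have size at most $r$, and let $s\ge6r\Lambda(\cH)$ be rational. Then $\cH$ has a fractional cover, supported on sets of size at most $r$, with
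\begin{equation}\label{eq:cheap}
\sum_G w_G\,(|G|/s)^{|G|}\le1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:vand}
Let $P$ be a prime, let $1\le d\le P$, and let $\ell$ be a multiple of $P-1$.
\begin{enumerate}
\item[(a)] There are additive maps $\lambda_1,\dots,\lambda_P:\A^\ell\to\A^{d\ell}$ such that, for every $d$-set $I\subseteq[P]$, each vector in $\A^{d\ell}$ has a unique expansion $\sum_{i\in I}\lambda_i(x_i)$.
\item[(b)] Let $Z$ be a set of at most $P$ servers. If each of several vectors in $\A^{d\ell}$ is known to at least $d$ members of $Z$, then their sum can be recovered from one additive message of $\ell$ symbols per member of $Z$.
\end{enumerate}
\end{lemma}

Part (b) is the saving found in \cite{YA}, extended to abelian groups by the method of \cite{DF}.

\subsection{Covers and packet labels}

The inputs to the scheme are a fractional cover $w^{(j)}$ of each $\cH_j$ and integers $h,d\ge1$. Put $s=K/h$. Let $b$ be a common denominator of the weights, and let $\delta_1,\dots,\delta_K$ satisfy
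\begin{equation}\label{eq:delta}
\frac1J\sum_{j}w^{(j)}_G\le\delta_{|G|}\qquad\text{for every nonempty }G.
\end{equation}
For each $j$ and $G$, create $b\,w^{(j)}_G$ \emph{slots} $e$ with \emph{holder set} $G_e=G$. Let $E_j$ be the set of slots of job $j$. Choose a prime $P\ge\max\{K,d,\max_j|E_j|\}$, and let $B$ be a multiple of $h^Kbd(P-1)$.

Cut every value into $h^K$ equal \emph{packets}, indexed by the \emph{labels} $\omega\in\{0,\dots,h-1\}^K$. The servers in
\[
Z(\omega)=\{v\in[K]:\omega_v=0\}
\]
are the \emph{collectors} of $\omega$. A label has $s$ collectors on average.

\subsection{Map phase}

Apply Lemma~\ref{lem:vand}(a) to packets, with $b$ in place of $d$, and give each slot $e\in E_j$ its own map $\lambda_e$. For every $S\in\cH_j$, the covering condition lets us fix $b$ slots $e\in E_j$ with $G_e\subseteq S$. Expand each packet $\nu_S^{(j)}[\omega]$ in these slots, and let $x_e[\omega]$ be the sum, over $S$, of the coefficients that slot $e$ receives. Then
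\begin{equation}\label{eq:target}
\sum_{S\in\cH_j}\nu_S^{(j)}[\omega]=\sum_{e\in E_j}\lambda_e\big(x_e[\omega]\big).
\end{equation}
Only replica sets that contain $G_e$ contribute to $x_e[\omega]$, so every server in $G_e$ can compute it. We call $(e,\omega)$ an \emph{item}. Its content $x_e[\omega]$ has $B/(h^Kb)$ symbols.

\subsection{Shuffle phase}

Place the item $(e,\omega)$ in the \emph{bin} $(t,\gamma)$, where $t=|G_e|$ and $\gamma$ is obtained from $\omega$ by setting the coordinates in $G_e$ to zero. Items of different jobs share bins.

Every holder set in the bin $(t,\gamma)$ is a $t$-subset of $Z(\gamma)$. Each such set belongs to at most $Jb\delta_t$ slots, and each slot contributes at most $h^t$ items to the bin. For a given holder set $G$, the number of $t$-sets $G'\subseteq Z(\gamma)$ with $|G'\setminus G|<d$ is at most
\[
\chi_t(\gamma)=\sum_{i=0}^{d-1}\binom ti\binom{|Z(\gamma)|-1}{i}.
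\]
Say that two items of the bin conflict if their holder sets satisfy $|G'\setminus G|<d$. This relation is symmetric because $|G|=|G'|$. Counting itself, an item conflicts with at most
\begin{equation}\label{eq:groups}
Jb\,\delta_t\,h^t\chi_t(\gamma)
\end{equation}
items. Greedy coloring therefore partitions the bin into at most this many conflict-free \emph{groups}. Write $\Gamma(e,\omega)$ for the group of $(e,\omega)$.

The two stages below use no received information, so they fit in a single round.

\textbf{Stage 1}: For each group $\Gamma$ in a bin $(t,\gamma)$, every server $v\in Z(\gamma)$ sends the sum of $x_e[\omega]$ over the items $(e,\omega)\in\Gamma$ with $v=\min G_e$. By adding these messages, the listener obtains the group total
\[
\sigma_\Gamma=\sum_{(e,\omega)\in\Gamma}x_e[\omega].
\]

\textbf{Stage 2}: If the listener substitutes $\sigma_{\Gamma(e,\omega)}$ for $x_e[\omega]$ in \eqref{eq:target}, the error is
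\begin{equation}\label{eq:error}
\rho_j[\omega]=\sum_{e\in E_j}\ \sum_{(e',\omega')\in\Gamma(e,\omega)\setminus\{(e,\omega)\}}\lambda_e\big(x_{e'}[\omega']\big).
\end{equation}
Consider one summand, and let $(t,\gamma)$ be the common bin of its two items. We have $G_{e'}\subseteq Z(\gamma)$, and $\gamma$ agrees with $\omega$ outside $G_e$. Hence
\begin{equation}\label{eq:key}
G_{e'}\setminus G_e\subseteq Z(\omega).
\end{equation}
The left side has at least $d$ members, and all of them know $x_{e'}[\omega']$. Thus every summand of \eqref{eq:error} is known to at least $d$ collectors of $\omega$. By Lemma~\ref{lem:vand}(b), the collectors convey $\rho_j[\omega]$ with $B/(h^Kd)$ symbols each. They do so for every $j$ and $\omega$.

\begin{example}
In Example~\ref{ex:run}, give each replica set weight $1$ and take $b=d=1$. Suppose that $Z(\gamma)$ consists of two servers $1,2$ from the first side and two servers $3,4$ from the second. A group can hold four items $x_{13},x_{14},x_{23},x_{24}$, named by their holders. If $\sigma$ is their total, then
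\[
x_{13}=\sigma-(x_{23}+x_{24})-x_{14}.
\]
Server $2$ knows the bracket and server $4$ knows the last term. Both are collectors for the label of $x_{13}$, so they can add these corrections to those for all other subfiles of the same job. With $a$ servers from each side, a group holds up to $a^2$ items and needs $2a$ transmissions in Stage 1.
\end{example}

\subsection{Reduce phase}

For every $j$ and $\omega$, the listener outputs
\[
\sum_{e\in E_j}\lambda_e\big(\sigma_{\Gamma(e,\omega)}\big)-\rho_j[\omega].
\]
Since the maps $\lambda_e$ are additive, this equals \eqref{eq:target}.

\section{Communication Load Analysis}\label{sec:load}

We prove the following three results. All schemes in Theorems~\ref{thm:upper} and \ref{thm:few} are additive and use one round.

\begin{theorem}\label{thm:lower}
Every workload has $L^*\ge(\bar\Lambda-3)/4$. If no job is stored in full by more than $K/2$ servers, then also $L^*\ge\bar\Lambda/132$.
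\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every symmetric workload with at most $r$ replicas per subfile and at most $N$ subfiles per job satisfies
\[
\text{(a) }L^*\le24r\bar\Lambda,\qquad
\text{(b) }L^*\le C\bar\Lambda\log2N,\qquad
\text{(c) }L^*\le C(1+\bar\Lambda)\log^3K.
\]
\end{theorem}

\begin{theorem}\label{thm:few}
Take any $J\ge(r+2)K^r\log^2K$ placements with at most $r$ replicas per subfile, and relabel the servers in each by an independent uniformly random permutation. With probability at least $1-1/K$, both of the following hold.
\begin{enumerate}
\item[(a)] $L^*\le62r\bar\Lambda$.
\item[(b)] For every $\epsilon\in(0,1)$, load at most $62rK^\epsilon\bar\Lambda$ is achievable with some $B\le K^{c}$, where $c$ depends only on $r$ and $\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Cost of the collector scheme}

\begin{lemma}\label{lem:cost}
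The scheme of Section~\ref{sec:scheme} is a direct scheme of cost
\[
s\left(\frac1d+\sum_t\delta_th^t\sum_{i=0}^{d-1}\binom ti\frac{s^i}{i!}\right).
\]
For $d=1$ this is $s\,(1+\sum_t\delta_th^t)$.
\end{lemma}

\begin{proof}
Fix a server $v$. It is a collector of $h^{K-1}$ labels, so it sends $JB/(hd)$ symbols in Stage 2. In Stage 1 it serves the $h^{K-1}$ labels $\gamma$ with $\gamma_v=0$. The average of $\binom{|Z(\gamma)|-1}{i}$ over these labels is $\binom{K-1}{i}h^{-i}\le s^i/i!$. By \eqref{eq:groups}, it sends at most
\[
h^{K-1}\cdot\frac{B}{h^Kb}\cdot\sum_tJb\,\delta_th^t\sum_{i=0}^{d-1}\binom ti\frac{s^i}{i!}
\]
symbols in that stage. Add the two counts and use $1/h=s/K$.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, each pair of servers is a replica set of at most one job, so we may take $\delta_2=1/q$. If $q$ is a square, $h=\sqrt q$ and $d=1$ give load at most $4\sqrt q$. By Theorem~\ref{thm:lower}, this order is optimal.
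\end{example}

\subsection{Symmetric workloads}

A symmetric workload is a union of orbits under the permutations of $[K]$. We serve each orbit separately, so it suffices to prove Theorem~\ref{thm:upper} for the orbit of one placement $\cH$. Write $\Lambda=\Lambda(\cH)$.

Cut each value into as many parts as $\cH$ has automorphisms, and regard the parts as separate jobs. This preserves the normalization of the load and leaves exactly one job $\pi\cH$ for each permutation $\pi$. Given a fractional cover $w$ of $\cH$, use its image under $\pi$ for the job $\pi\cH$. Then \eqref{eq:delta} holds with
\begin{equation}\label{eq:orbit}
\delta_t=\binom Kt^{-1}\sum_{|G|=t}w_G\ \le\ (t/K)^t\sum_{|G|=t}w_G .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
If $K<6r\Lambda$, use plain combining. Otherwise let $h=\lfloor K/(6r\Lambda)\rfloor$, so that $6r\Lambda\le s\le12r\Lambda$. Take the cover of Lemma~\ref{lem:cover}. By \eqref{eq:orbit} and \eqref{eq:cheap}, $\sum_t\delta_th^t\le1$. Lemma~\ref{lem:cost} with $d=1$ gives cost at most $2s\le24r\Lambda$.
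\end{proof}

For large replica sets, we avoid the factor $r$ by taking $d>1$. The calculation is in the Appendix.

\begin{lemma}\label{lem:scale}
Let $a\ge1$ be an integer and let $y\ge1$. Suppose that the covers are supported on sets with sizes in $[a,2a)$, and that \eqref{eq:delta} holds with $\delta_t\le y^t/\binom Kt$. Then there is a direct scheme of cost $120y\,(1+\ln120y)$.
\end{lemma}

Let $C_1$ be this cost for $y=2$. To obtain loads below $1$, we must also use what the reducers already know.

\begin{lemma}\label{lem:virtual}
Let $g,t\ge1$ be integers. If $|\cH|\le2^t$ and every member of $\cH$ has size at least $gt$, then the orbit of $\cH$ admits load at most $C_1/g$.
\end{lemma}

\begin{proof}
Regard each $g$-subset of $[K]$ as a \emph{virtual server}, which knows the values common to all its members. There are $K'=\binom Kg\ge t$ virtual servers.

For $gt\le n\le K$, consider the following experiment. Draw a uniformly random set $T$ of $t$ virtual servers, and then a uniformly random $n$-set $S\subseteq[K]$ containing their union. By symmetry, $S$ is uniform among the $n$-sets. Let $\kappa(T\mid S)$ be the conditional distribution of $T$ given $S$. These probabilities are rational; let $u$ be a common denominator of all of them.

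Cut every value into $u$ parts, and again regard the parts as separate jobs. For a value with replica set $S$, assign $u\,\kappa(T\mid S)$ of its parts to the virtual replica set $T$. All virtual servers in $T$ know these parts. Cover each new job by giving weight $1$ to its virtual replica sets. The average weight of a fixed $T$ is at most
\[
\sum_{S\in\cH}\E_\pi\,\kappa(T\mid\pi S)=|\cH|\Big/\binom{K'}{t}.
\]
Lemma~\ref{lem:scale}, applied to the $K'$ virtual servers with $a=t$ and $y=2$, gives a direct scheme of cost $C_1$. Pad its messages to equal length.

It remains to deliver the message of each virtual server $V$ to its reducer $k$. Nothing needs to be sent if $k\in V$. For the rest we use the coded exchange of \cite{CDC} (see also \cite[Lemma~2]{CAMR}). In each $(g+1)$-set $U$, split the message from $U\setminus\{k\}$ to $k$ into $g$ segments, one for each member of $U\setminus\{k\}$. Each member of $U$ broadcasts the sum of its $g$ segments. Server $k$ knows all the segments not addressed to it and can subtract them. Thus $g+1$ messages are delivered for the length of $(g+1)/g$ messages, and the load is at most $C_1/g$.
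\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $t=\lceil\log2N\rceil$, and let $r_0$ be the least size of a member of $\cH$. Lemma~\ref{lem:second} gives $1/r_0\le\Lambda/\ln2$.

If $r_0\ge t$, apply Lemma~\ref{lem:virtual} with $g=\lfloor r_0/t\rfloor$. The load is at most $2C_1t/r_0\le3C_1t\Lambda$.

If $r_0<t$, deliver two partial sums separately. The members of $\cH$ of size less than $t$ form a family of fragility at most $\Lambda$, so by part (a) they need load at most $24t\Lambda$. The remaining members need load at most $C_1\le2C_1t\Lambda$, by Lemma~\ref{lem:virtual} with $g=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
We use the Kahn--Kalai conjecture, proved by Park and Pham \cite{PP}, in the following form. There is an absolute constant $C_2$ such that every nonempty family $\cH$ of nonempty subsets of $[K]$, $K\ge2$, admits a number $1\le y\le C_2(\log K)/p(\cH)$ and a family $\mathcal G$ with two properties: each member of $\cH$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}y^{-|G|}\le1/2$.

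In particular, $\mathcal G$ has no empty member and at most $y^t$ members of size $t$. Assign each subfile to a member of $\mathcal G$ inside its replica set, and add the values assigned to the same member. Split $\mathcal G$ into at most $1+\log K$ size ranges $[2^i,2^{i+1})$. By \eqref{eq:orbit} and Lemma~\ref{lem:scale}, the partial sum of each range has cost $O(y\log2y)$. The union bound gives $p(\cH)\ge1/(2K)$, so $\log2y=O(\log K)$. Since $1/p(\cH)=1+\Lambda$, the claim follows.
\end{proof}

\subsection{Number of jobs and number of packets}

\begin{proof}[Proof of Theorem~\ref{thm:few}(a)]
Serve the jobs with $K<6r\Lambda_j$ by plain combining. For every other job, let $h_j$ be the largest power of two not exceeding $K/(6r\Lambda_j)$. Then $6r\Lambda_j\le K/h_j\le12r\Lambda_j$, and $h_j\le K/4$ by Lemma~\ref{lem:second}. Sort these jobs into at most $\log K$ classes according to $h_j$.

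Before relabeling, take the cover of Lemma~\ref{lem:cover} with $s=K/h_j$. Put $b=2^r$ and replace each weight $w$ by $\min\{1,\lfloor2bw\rfloor/b\}$. A replica set has fewer than $b$ nonempty subsets, so the result is still a fractional cover. It satisfies \eqref{eq:cheap} with $2$ on the right side. Relabel the cover together with its job.

Fix a class with $J'$ jobs and parameters $h$ and $s=K/h$. The total weight $X_G$ that it puts on a $t$-set $G$ is a sum of independent variables in $[0,1]$. Its mean $\mu_t$ depends only on $t$, and, as in \eqref{eq:orbit}, $\sum_t\mu_th^t\le2J'$. Since $2^x\le1+x$ on $[0,1]$, we have $\E\,2^{X_G}\le e^{\mu_t}$. With $\beta=(r+2)\log K$, Markov's inequality gives
\[
\Pr[X_G\ge2\mu_t+\beta]\le2^{-\beta}=K^{-r-2}.
\]
There are at most $K^r$ nonempty sets of size at most $r$. So, with probability at least $1-1/K$, every class satisfies \eqref{eq:delta} with $\delta_t=(2\mu_t+\beta)/J'$ for $t\le r$ and $\delta_t=0$ otherwise.

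On this event, apply Lemma~\ref{lem:cost} with $d=1$ to each class. Its cost, multiplied by $J'$, is at most
\[
5sJ'+\beta K\sum_{t=1}^rh^{t-1}\ \le\ 5sJ'+\beta K^r,
\]
where we used $r(K/4)^{r-1}\le K^{r-1}$. The overall load is therefore at most
\[
60r\bar\Lambda+\frac{\beta K^r\log K}{J}\ \le\ 60r\bar\Lambda+1\ \le\ 62r\bar\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}(b)]
Work on the same event. If a class has $h\le K^\epsilon$, plain combining costs $K=hs\le K^\epsilon s$, which is enough. Otherwise $h=2^n$ with $\epsilon\log K<n\le\log K$. We shorten the labels by letting servers share coordinates, as in a Nisan--Wigderson design \cite{NW}.

Choose $\eta\in(0,1/2)$ with binary entropy $H_2(\eta)\le\epsilon$, and put $u=\lceil2^{(1+1/\epsilon)r/\eta}\rceil$. The fraction of words in $[u]^n$ that agree with a given word in more than $\eta n/r$ positions is at most $2^nu^{-\eta n/r}<1/K$. We can therefore choose $K$ words greedily so that any two agree in at most $\eta n/r$ positions. Their graphs are $n$-sets $A_1,\dots,A_K\subseteq[n]\times[u]$ whose pairwise intersections have size at most $\eta n/r$.

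Run the scheme with $d=1$ and labels in $\{0,1\}^{[n]\times[u]}$, with three changes.
\begin{enumerate}
\item The bin label $\gamma$ of $(e,\omega)$ is $\omega$ with the coordinates in $\bigcup_{v\in G_e}A_v$ set to zero.
\item The senders for $\gamma$ in Stage 1 are the servers $v$ for which $\gamma$ vanishes on $A_v$.
\item The collectors of $\omega$ are the servers $v$ for which $\omega$ has at most $\eta n$ ones in $A_v$.
\end{enumerate}
A slot still contributes at most $2^{nt}=h^t$ items to a bin. All holders are Stage 1 senders, and each server is a sender for a fraction $1/h$ of the labels. The bound for Stage 1 is thus unchanged.

If $(e,\omega)$ and $(e',\omega')$ share a group and $v\in G_{e'}\setminus G_e$, then $\gamma$ vanishes on $A_v$. The ones of $\omega$ in $A_v$ therefore lie in $A_v\cap\bigcup_{v'\in G_e}A_{v'}$, which has at most $\eta n$ elements. So $v$ is a collector of $\omega$, which replaces \eqref{eq:key}. Each server is a collector for a fraction at most $2^{(H_2(\eta)-1)n}\le K^\epsilon/h$ of the labels. The cost of Stage 2 thus grows by a factor of at most $K^\epsilon$.

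Finally, a job has at most $bK^r$ slots, so we may take $P\le2bK^r$. The length $B=2^{u\lfloor\log K\rfloor}b(P-1)\le K^{u+3r+1}$ serves all classes.
\end{proof}

\subsection{Lower bound}

Fix a scheme of load $L$, and let all intermediate values be independent and uniform. Measure entropy in units of $B\log|\A|$. The sequence $X$ of all messages then satisfies $H(X)\le JKL$.

A single random cut detects only the jobs whose threshold lies below its density. The first lemma uses a tree of cuts to charge every job at its own threshold.

\begin{lemma}\label{lem:tree}
Every workload satisfies $L\ge\frac1{4J}\sum_j\max\{\Lambda_j-3,0\}$.
\end{lemma}

\begin{proof}
Give job $j$ the level $l_j=\lfloor\log(1/p_j)\rfloor$. Assign each server a binary string of length $1+\max_jl_j$. For a binary word $z$, let $W_z$ be the set of servers whose string begins with $z$, and define
\[
D_z=\{\nu^{(j)}_{k,S}:\ S\subseteq W_z,\ l_j\ge|z|,\ k\in[K]\}.
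\]
For a set $D$ of intermediate values, put $f(D)=H(X\mid\text{all values outside }D)$.

For $|z|\le\max_jl_j$, let $\Phi_z$ consist of the outputs $\phi_k^{(j)}$ such that $k\notin W_z$, $l_j=|z|$, and $W_z$ contains a member of $\cH_j$. A server outside $W_z$ knows no value in $D_z$, so $\Phi_z$ is determined by $X$ and the values outside $D_z$. Given only those values, the outputs in $\Phi_z$ are independent and uniform, because each has its own summand in $D_z$. Moreover, they involve no value in $D_{z0}\cup D_{z1}$, which is a subset of $D_z$. The chain rule gives
\begin{equation}\label{eq:step1}
f(D_z)\ge|\Phi_z|+f(D_{z0}\cup D_{z1}).
\end{equation}

Next, fix all values outside $D_{z0}\cup D_{z1}$, and write $U=D_{z0}$ and $V=D_{z1}$. The sets $W_{z0}$ and $W_{z1}$ are disjoint, so no server knows values from both $U$ and $V$. Given the earlier messages, each message depends on at most one of $U$ and $V$. The pairs $(U,V)$ that produce a given transcript therefore form a product set, and $U$ and $V$ remain independent given $X$. Hence
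\[
H(X\mid V)+H(X\mid U)=H(U)-H(U\mid X)+H(V)-H(V\mid X)=I(U,V;X)=H(X).
\]
Averaging over the fixed values, we obtain
\begin{equation}\label{eq:step2}
f(D_{z0}\cup D_{z1})=f(D_{z0})+f(D_{z1}).
\end{equation}
Starting from the empty word and iterating \eqref{eq:step1} and \eqref{eq:step2} yields $H(X)\ge\sum_z|\Phi_z|$.

Now choose the strings independently and uniformly. If $|z|=l_j$, then $W_z$ contains each server independently with probability $2^{-l_j}\ge p_j$. It contains a member of $\cH_j$ with probability at least $1/2$, so job $j$ contributes at least $K/2-\E|W_z|=K(1/2-2^{-l_j})$ to $\E|\Phi_z|$. Over the $2^{l_j}$ words of this length, its contribution is at least
\[
K(2^{l_j-1}-1)\ \ge\ K\Big(\frac1{4p_j}-1\Big)=\frac{K(\Lambda_j-3)}4 .
\]
The contribution is also nonnegative. Sum over $j$ and divide by $JK$.
\end{proof}

\begin{lemma}\label{lem:chain}
If no job is stored in full by more than $K/2$ servers, then $L\ge\frac1{32J}\sum_j(1-p_j)$.
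\end{lemma}

\begin{proof}
Order the servers, and let $\tau_j$ be the least $t$ such that the first $t$ servers together store all of job $j$. Let $Y_t$ consist of the values known to the first $t$ servers, together with all summands of the outputs of the first $t-1$ servers. Let $Y_{K+1}$ consist of all values.

The outputs of the $t$-th server are determined by $(X,Y_t)$, and also by $Y_{t+1}\supseteq Y_t$. Their entropy given $Y_t$ is the number of jobs with $\tau_j>t$. Hence
\[
H(X\mid Y_t)\ge|\{j:\tau_j>t\}|+H(X\mid Y_{t+1}),
\]
and summing over $t$ gives $H(X)\ge\sum_j(\tau_j-1)$.

Choose the order uniformly at random. It suffices to show that $\E[\tau_j-1]\ge\mu/32$, where $\mu=K(1-p_j)$. If $\mu<16$, this follows from $\Pr[\tau_j>1]\ge1/2$, which is the hypothesis.

If $\mu\ge16$, let $M$ be binomial with parameters $K$ and $1-p_j$, independent of the order. The servers after the first $M$ are distributed as $W_{p_j}$, so $\Pr[\tau_j>M]=1/2$. Chebyshev's inequality gives $\Pr[M<\mu/2]\le4/\mu\le1/4$. Thus $\tau_j-1\ge\mu/2$ with probability at least $1/4$, and $\E[\tau_j-1]\ge\mu/8$.
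\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first bound follows from Lemma~\ref{lem:tree}. For the second, note that $\min\{\Lambda_j,3\}\le4\Lambda_j/(1+\Lambda_j)=4(1-p_j)$, and hence
\[
\Lambda_j\le\max\{\Lambda_j-3,0\}+4(1-p_j).
\]
Averaging over $j$ and applying Lemmas~\ref{lem:tree} and \ref{lem:chain} gives $\bar\Lambda\le4L+128L$.
\end{proof}

\section{Comparison With Other Schemes}\label{sec:comp}

Table~\ref{tab} lists four placements in which every subfile has three replicas and every server stores a fraction $3/K$ of each job. A scheme that delivers combined values individually needs at least $K/3-1$ of them per output. A multicast of \cite{CDC} serves at most three reducers here, so the load of this approach is $\Omega(K)$ in every row. The last column follows from Theorems~\ref{thm:lower} and \ref{thm:upper}(a).

\begin{table}[h]
\centering
\caption{Optimal load of the orbit of a placement, for the values of $K$ at which the placement exists}
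\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Replica sets of a job & Number of subfiles & $\Lambda$ and $L^*$\\
\hline
A partition into triples & $K/3$ & $\Theta(K^{1/3})$\\
A pair from a fixed perfect matching, with any third server & $K(K-2)/2$ & $\Theta(K^{1/2})$\\
A Steiner triple system & $K(K-1)/6$ & $\Theta(K^{2/3})$\\
All triples & $\binom K3$ & $\Theta(K)$\\
\hline
\end{tabular}
\end{table}

The fragilities are found as follows. In the first row, the loss probability is $1-(1-p^3)^{K/3}$. In the second, data is lost exactly when a matched pair fails and there are at least three failures, so $p=\Theta(K^{-1/2})$. In the fourth, any three failures lose data. In the third, with $N$ triples, the union bound gives $Np^3\ge1/2$, while Lemma~\ref{lem:second} for the uniform distribution gives $9\Lambda/K+(3\Lambda^2+\Lambda^3)/N\ge1$. The second placement has more subfiles than the third, yet it needs polynomially less communication.

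The bounds also identify the best placement when each job must be spread out.

\begin{corollary}
Let $m\ge2$ and $mr\le K$. Consider all workloads with at most $r$ replicas per subfile in which no server stores more than a fraction $1/m$ of the subfiles of any job. The infimum of $L^*$ over them is $\Theta(m^{1/r})$ for fixed $r$. For $r\ge\lceil\log2m\rceil$ it is $\Theta((\log m)/r)$, with absolute constants.
\end{corollary}

\begin{proof}
Let $S,S'$ be the replica sets of two independent uniformly random subfiles of a job. Then $\E|S\cap S'|\le r/m$. By Lemma~\ref{lem:second} and convexity,
\[
2\le\E(1+\Lambda)^{|S\cap S'|}\le1+\frac{(1+\Lambda)^r-1}{m}.
\]
Thus $\Lambda\ge(m+1)^{1/r}-1\ge\ln(m+1)/r$, and Theorem~\ref{thm:lower} gives both lower bounds. For the upper bounds, take the orbit of $m$ disjoint $r$-sets, which has $\Lambda\le(2m)^{1/r}$ by the union bound. Apply Theorem~\ref{thm:upper}(a), or Lemma~\ref{lem:virtual} with $t=\lceil\log2m\rceil$ and $g=\lfloor r/t\rfloor$.
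\end{proof}

The workload of CCDC \cite{CCDC} is the orbit of the family of all $r$-subsets of an $(r+1)$-set of owners. Split the owners into two halves, each of size at least $r/2$. Every replica set contains one of the halves, so each output is a sum of two values, each known to an entire half. The coded exchange in the proof of Lemma~\ref{lem:virtual} delivers them with total load at most $4/r$. By Lemma~\ref{lem:second} and Theorem~\ref{thm:lower}, $L^*=\Theta(1/r)$. For $r\le K/2$, the load $(1-r/K)(r+1)/r$ attained in \cite{CCDC,CAMR} exceeds this by a factor of order $r$.

Some diversity among the placements is necessary for our upper bounds. Suppose that all jobs use the same $m$ disjoint $r$-sets. Each set alone knows $J(K-r)$ summands needed by other servers. Fixing all other values shows that it must send that many values, so $L^*\ge m(1-r/K)$, although $\Lambda\le(2m)^{1/r}$.

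Three questions remain open. We do not know whether the two sides of \eqref{eq:main} can be brought within an absolute constant when $r$ and $N$ both grow. Our constant-factor schemes use exponentially long values in general, and the exponent $c$ in Theorem~\ref{thm:few}(b) is large, so practical lengths need further work. Lastly, the collector scheme relies on subtraction, and our results do not cover aggregates without inverses, such as the maximum.

\appendix

\subsection*{Proof of Lemma~\ref{lem:second}}

Let $(z_S)_{S\in\cH}$ be the distribution and let $p=p(\cH)$. Define
\[
Y=\sum_{S\in\cH}z_S\,p^{-|S|}\,\mathbf 1[S\subseteq W_p].
\]
Then $\E Y=1$ and $\E Y^2=\E\,p^{-|S\cap S'|}$. The event $Y>0$ implies that $W_p$ contains a member of $\cH$, so its probability is at most $1/2$. The Cauchy--Schwarz inequality gives $1\le\E Y^2\cdot\Pr[Y>0]\le\E Y^2/2$. This is the first claim, since $1/p=1+\Lambda(\cH)$. For a point mass it gives $2\le(1+\Lambda(\cH))^{|S|}\le e^{|S|\Lambda(\cH)}$, which is the second. \qed

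\subsection*{Proof of Lemma~\ref{lem:cover}}

Write $\Lambda=\Lambda(\cH)$. Minimize the left side of \eqref{eq:cheap} over nonnegative weights on the sets of size $1,\dots,r$, subject to the covering conditions. This linear program is feasible and has rational data, so it has a rational optimal solution.

Suppose that its value exceeds $1$. By duality, there are weights $z_S\ge0$ on $\cH$, of total greater than $1$, such that
\[
\sum_{S\supseteq G}z_S\le(|G|/s)^{|G|}\qquad\text{whenever }1\le|G|\le r.
\]
Scaling $z$ down to a probability distribution preserves these inequalities. Since $(1+\Lambda)^{|S\cap S'|}=\sum_{G\subseteq S\cap S'}\Lambda^{|G|}$ and $\binom rt\le(er/t)^t$,
\[
\E(1+\Lambda)^{|S\cap S'|}
=\sum_Sz_S\sum_{G\subseteq S}\Lambda^{|G|}\sum_{S'\supseteq G}z_{S'}
\le1+\sum_{t=1}^r\binom rt\Big(\frac{\Lambda t}{s}\Big)^t
\le1+\sum_{t\ge1}(e/6)^t<2 .
\]
This contradicts Lemma~\ref{lem:second}. \qed

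\subsection*{Proof of Lemma~\ref{lem:vand}}

(a) Let $\zeta$ be a primitive $P$-th root of unity. The ring $R=\mathbb Z[\zeta]$ is a free $\mathbb Z$-module of rank $P-1$, so $\A^\ell\cong\A^{\ell/(P-1)}\otimes R$ is an $R$-module. Put $\theta_i=(\zeta^i-1)/(\zeta-1)\in R$ for $i\in[P]$. For $i>i'$,
\[
\theta_i-\theta_{i'}=\zeta^{i'}\,\frac{\zeta^{i-i'}-1}{\zeta-1}.
\]
This is a unit of $R$, because $\zeta$ is a power of $\zeta^{i-i'}$. Define $\lambda_i(x)=(x,\theta_ix,\dots,\theta_i^{d-1}x)$. For a $d$-set $I$, the map $(x_i)_{i\in I}\mapsto\sum_{i\in I}\lambda_i(x_i)$ is given by a Vandermonde matrix whose determinant is a unit. It is therefore an additive bijection.

(b) Give each $v\in Z$ its own map $\lambda_v$. For each vector, fix $d$ members of $Z$ that know it, and expand it in their maps. Server $v$ sends the sum $y_v$ of its coefficients. The required sum is $\sum_{v\in Z}\lambda_v(y_v)$. \qed

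\subsection*{Proof of Lemma~\ref{lem:scale}}

Put $x=30y$. Every replica set contains a set of positive weight and so has at least $a$ members. If $K<2ax$, Lemma~\ref{lem:vand}(b) with $Z=[K]$ and $d=a$ gives cost $K/a<2x$.

Otherwise take
\[
h=\Big\lfloor\frac{K}{2ax}\Big\rfloor,\qquad d=1+\Big\lfloor\frac{a}{\ln4x}\Big\rfloor,
\]
so that $2ax\le s\le4ax$ and $(4x)^{d-1}\le e^a$. We may take $\delta_t=0$ outside $[a,2a)$. For $t$ in this range, $x\le s/t\le4x$. Hence $\delta_th^t\le(yt/s)^t\le30^{-t}$, and
\[
\sum_{i=0}^{d-1}\binom ti\frac{s^i}{i!}\le(4x)^{d-1}\sum_{i=0}^{t}\binom ti\frac{t^i}{i!}\le e^a(2e)^t\le(2e^2)^t .
\]
Since $2e^2<15$, Lemma~\ref{lem:cost} bounds the cost by
\[
\frac sd+s\sum_{t\ge a}2^{-t}\ \le\ 4x\ln4x+4x\,a\,2^{1-a}\ \le\ 4x(1+\ln4x),
\]
which is the stated bound. \qed

\end{document}
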